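# Max-Weight Learning with Exponentially Many Probing Options: Exact Exponents for Schedules of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a queueing system that probes at most $m$ of $n$ channels in each slot and then selects a schedule whose outcome depends on at most $b$ of the probed channels. Channel states are i.i.d. over time, with an unknown and arbitrary joint distribution. Learning every probing set separately takes exponentially many slots when $m=\lfloor cn\rfloor$. We show that, for fixed $b$ and $c$, polynomially many slots suffice, and we find the exact exponent. Let $\alpha=\max\{2,\,2c^{-b}-2\}$. Given a capacity slack $\sigma$, our algorithm keeps the running average backlog of order $\sigma^{-\alpha}$. For fixed slack, it solves a convex time average optimization to accuracy $\epsilon$ in order $\epsilon^{-\alpha-1}$ slots. These bounds omit logarithms and factors polynomial in the problem dimensions, and they hold when $\epsilon\sigma$ is at least of order $\exp(-n^{1/3})$. No adaptive policy improves either exponent over this class of systems. The main tool is an identity showing that random sampling acts on any family of overlapping sets of size at most $b$ as it acts on a random number of disjoint sets of size $b$.

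## I. Introduction

Consider a slotted system with $n$ channels and a controller that acts twice per slot. It first picks one of $K$ probing options, each of which reveals the states of at most $m$ channels. It then picks a schedule, which serves queues and incurs penalties. The controller must keep the queues stable and optimize the time average penalties without knowing the joint distribution of the channels.

Neely [1] showed that such 2-stage problems can be solved without estimating this distribution. It is enough to estimate one *max-weight functional* for each stage-1 option. This removes the dependence on the number of channel states, but the estimation window in [1] grows as $K^2$. Partial measurement of correlated channels [2] is one of the motivating examples of [1], and there $K\ge\binom nm$. The exponential cost therefore reappears in the number of options. Known methods avoid it in three situations:

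- If all channels can occasionally be measured, one sample updates every functional [1, Remark 3].
- If the channels are independent, it suffices to learn their marginals [3].
- If the functional is monotone submodular in the probed set, greedy learning attains a fraction $1-1/e$ of the optimum [4].

We treat arbitrary correlations and a hard probing limit, and we compete with the full optimum. Our structural assumption is that the outcome of each schedule depends on at most $b$ channels. The case $b=1$ includes a downlink that serves one probed user. Larger $b$ includes a base station that serves up to $b$ users at once, with rates that are arbitrary functions of their joint states. For $b\ge2$ the functional need not be submodular.

The cost of learning turns out to be governed by $c^b$, where $c=m/n$. This is essentially the probability that a random probe sees a given schedule in full. Define

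$$\alpha(\gamma)=\max\{2,\ 2/\gamma-2\}.\tag{1}$$

Theorem 1 and its corollary replace the dependence on $K$ by $\log K$. They give exponent $\alpha(c^b)$ for backlog and $\alpha(c^b)+1$ for convergence time, for fixed $b,c$ and accuracies down to order $\exp(-n^{1/3})$. Theorem 2 shows that both exponents are optimal in the worst case over the model. In particular, probing a fraction $2^{-1/b}$ of the channels gives the same exponents as any larger fraction, and every smaller fraction is strictly worse. Our bounds count slots, not computation.

Backlog bounds for learning unknown service rates are given in [5], [6], for models without a probing stage. Simchowitz, Jamieson and Recht [7] study the selection of a subset of dependent arms with the largest expected maximum. They show that exhaustive search can be necessary when the gap is exponentially small, and they ask whether it can be avoided for moderate gaps. Our results show that it can, for every joint distribution, when a constant fraction of the arms is selected and observed.

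The closest statistical problem is lossy population recovery [8], [9], which estimates the probability of one conjunction from samples with erased coordinates. Polyanskiy, Suresh and Wu [10] showed that its sample exponent is $\alpha(q)$ when coordinates survive with probability $q$ (see also [11]). Their result already covers our estimation step for $b=1$. For $b\ge2$, schedules overlap and their erasures are dependent. Lemma 1 removes this dependence with no loss in the exponent. Our converse combines an analytic perturbation of the kind used in [10] with a hidden option, so that it applies to adaptive probing. The drift analysis follows [1].

## II. The Probing Problem

The vectors $\omega(t)=(\omega_0(t),\omega_1(t),\ldots,\omega_n(t))$ are i.i.d. over slots with an unknown distribution $F$. Each entry takes values in an arbitrary measurable space. Entry $i\ge1$ is the state of channel $i$. Entry $0$ holds information that is free to observe, such as arrivals.

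Each option $k\in\{1,\ldots,K\}$ has a probing set $S_k\subseteq[n]$ with $|S_k|\le m$. Every set of $m$ channels is the probing set of at least one option. After choosing $k(t)$, the controller sees $\omega_0(t)$ and $(\omega_i(t))_{i\in S_{k(t)}}$. It then chooses an action $I(t)$ from a finite nonempty set $\mathcal I_{k(t)}$.

Known functions of $(k(t),\omega(t),I(t))$ determine arrivals $A(t)\in[0,1]^L$, services $\mu(t)\in[0,1]^L$ and penalties $x(t)\in[-1,1]^M$. The queues start empty and obey

$$Q_l(t+1)=\max[Q_l(t)-\mu_l(t),0]+A_l(t).$$

**Definition 1.** The system has *width* $b$ if each $I\in\mathcal I_k$ has a known support $\operatorname{supp}(I)\subseteq S_k$ of size at most $b$, and its arrivals, services and penalties depend on $\omega$ only through $\omega_0$ and the channels in that support.

The choice of $I(t)$ may depend on all the probed channels. Define

$$\overline x(t)=\frac1t\sum_{\tau=0}^{t-1}\mathbb E\,x(\tau),\qquad \overline Q(t)=\frac1t\sum_{\tau=0}^{t-1}\sum_{l=1}^L\mathbb E\,Q_l(\tau).$$

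The objective is that of [1]:

$$\begin{aligned}\text{Minimize:}\quad&\limsup_{t\to\infty}f(\overline x(t))\\ \text{Subject to:}\quad&\limsup_{t\to\infty}h_j(\overline x(t))\le0\ \ (1\le j\le N),\qquad \limsup_{t\to\infty}\overline Q(t)<\infty.\end{aligned}$$

Here $f$ is convex and 1-Lipschitz in the maximum norm on $[-2,2]^M$. Each $h_j$ is affine, with $|h_j|\le1$ on $[-1,1]^M$.

A *stationary policy* draws $k(t)$ from a fixed distribution and chooses $I(t)$ as a fixed randomized function of $k(t)$ and the current observations. Let $f^*$ be the infimum of $f(\mathbb Ex)$ over stationary policies with $\mathbb EA\le\mathbb E\mu$ and $h_j(\mathbb Ex)\le0$ for all $j$. This is the usual benchmark for a controller that knows $F$ [12]. The benchmark is not required to explore.

*Assumption 1 (Slackness):* For a known $\sigma\in(0,1]$, some stationary policy satisfies $\mathbb E[\mu_l-A_l]\ge\sigma$ for all $l$ and $h_j(\mathbb Ex)\le-\sigma$ for all $j$.

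### A. Virtual Queues and the Max-Weight Functional

As in [1], we use an auxiliary vector $z(t)\in[-2,2]^M$ and virtual queues $U_j$ and $Z$. We also keep a copy $\tilde Q_l$ of each actual queue, fed with a small extra load $\delta$:

$$\begin{aligned}\tilde Q_l(t+1)&=\max[\tilde Q_l(t)-\mu_l(t),0]+A_l(t)+\delta,\\ U_j(t+1)&=\max[U_j(t)+h_j(x(t)),0],\\ Z(t+1)&=Z(t)+x(t)-z(t).\end{aligned}\tag{2}$$

Let $\Theta=(\tilde Q,U,Z)$, of dimension $D=L+N+M$. Let $y(k,\omega,I)=(A-\mu,\,h(x),\,x)\in[-1,1]^D$. For $w\in\mathbb R^D$, the max-weight functional of option $k$ is

$$e_k(w)=\mathbb E\min_{I\in\mathcal I_k}\langle w,y(k,\omega,I)\rangle.$$

It is positively homogeneous and 1-Lipschitz in $\|\cdot\|_1$.

### B. The Performance Theorem

The algorithm, given in Section III, takes an accuracy $\epsilon\in(0,1]$ and a sampling probability $q\in(0,1]$. Its other parameters are

$$\delta=\frac{\epsilon\sigma}{38},\qquad V=\frac D\epsilon,\qquad \gamma=q^b,\qquad R=2\ln(2/\delta)\,(2/\delta)^{\alpha(\gamma)/2-1}.$$

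The window $W$ is the least positive integer with

$$2K(3D/\delta)^D\exp\!\left(-\frac{W\delta^2}{2R^2}\right)\le\frac\delta W.\tag{3}$$

**Theorem 1 (Performance).** Suppose the system has width $b$, Assumption 1 holds, and

$$R\cdot\Pr[\operatorname{Bin}(n,q)>m]\le\delta.\tag{4}$$

Then the algorithm meets all the constraints, and

$$\limsup_{t\to\infty}\overline Q(t)\le\frac{46D}{\epsilon\sigma},\qquad \sup_t\overline Q(t)\le LW+\frac{46D}{\epsilon\sigma}.\tag{5}$$

Further, for all $t\ge\max[W/\epsilon,\ 46D/\epsilon^3]$,

$$f(\overline x(t))\le f^*+23\epsilon,\qquad h_j(\overline x(t))\le2\epsilon\quad(1\le j\le N).\tag{6}$$

*Proof.* See Appendix A. ∎

**Corollary 1 (Constant Probing Fraction).** Fix $b$ and $c\in(0,1)$, and let $m=\lfloor cn\rfloor$. If $n$ is sufficiently large and $\delta\ge\exp(-n^{1/3})$, then $q$ can be chosen so that (4) holds and

$$W=O\!\left([\log K+D\log(D/\delta)]\ \delta^{-\alpha(c^b)}\log^2(1/\delta)\right).\tag{7}$$

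The implied constant depends only on $b$ and $c$.

*Proof.* For $q\ge c/2$ we have $R/\delta\le\exp(Cn^{1/3})$ with $C=C(b,c)$. Take $q=c-\sqrt C\,n^{-1/3}$. Hoeffding's inequality [13] gives (4). Also $\alpha(q^b)=\alpha(c^b)+O(n^{-1/3})$, so replacing $q$ by $c$ changes $R$ by only a bounded factor. Solving (3) gives (7). ∎

For stability alone, take $\epsilon=1$. The running average backlog then has exponent $\alpha(c^b)$ in $1/\sigma$. For fixed $\sigma$, the convergence time has exponent $\alpha(c^b)+1$ in $1/\epsilon$, and the long-run backlog is $O(1/\epsilon)$. If options are simply subsets of channels, then $\log K\le n$. None of the bounds depends on the number of channel states.

### C. The Converse Theorem

Call a system *plain* if it has the following form. The options are the sets of at most $m$ channels. Probing more than some number $d$ of channels uses up the slot and gives no service. Otherwise, the service of an action depends only on its support and the channel states there.

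**Theorem 2 (Converse).** Fix $b$, $c\in(0,1)$ and $\nu\in(0,1)$. Let $m=\lfloor cn\rfloor$ and $\alpha=\alpha(c^b)$. There are $n_0$ and $\Delta_0>0$ such that, whenever $n\ge n_0$ and $\exp(-n^{1/3})\le\Delta\le\Delta_0$, there is a width-$b$ system with scalar service $\mu\in\{0,1\}$ and $\log K=O(n\log n)$ for which the following hold.

(a) Attach one queue with a suitable constant arrival rate. For every policy there is an $F$ that satisfies Assumption 1 with $\sigma=\Delta/4$ and gives

$$\sup_t\overline Q(t)\ge\Delta^{-\alpha+\nu}.$$

(b) Alternatively, take $x=1-\mu$ and $f(x)=x$, with no queues or constraints. For every policy there is an $F$ such that

$$f(\overline x(t))\ge f^*+\Delta/2\qquad\text{for all }1\le t\le\Delta^{-\alpha-1+\nu}.$$

Both statements also hold for a plain system if $\alpha$ is replaced by

$$\alpha_{\rm plain}=\max\{2,\ \min\{4-4c^b,\,3\}\}.$$

*Proof.* See Appendix B. ∎

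Policies here may be adaptive and randomized, and may know $\Delta$. Taking $\Delta=\exp(-n^{1/4})$ shows that no prefactor polynomial in $n$ and $\log K$ allows smaller exponents than those of Corollary 1.

*Remark 1:* For $c^b<1/2$, the system that forces the exact exponent has very large channel alphabets and a service rule that depends on the option. For plain systems we determine the exponent only when $c^b\ge1/2$. The threshold is nevertheless the same, since $\alpha_{\rm plain}>2$ exactly when $c^b<1/2$. For $b=1$ our plain systems are ON/OFF downlinks.

## III. Estimating All Max-Weight Functionals at Once

Fix $k$ and $w$ with $\|w\|_1\le1$. Draw $\xi$ uniformly from $[-1,1]$ and define the family of sets

$$\mathcal H=\{\operatorname{supp}(I):\ I\in\mathcal I_k,\ \langle w,y(k,\omega,I)\rangle<\xi\}.\tag{8}$$

This family has no members exactly when $\xi\le\min_I\langle w,y\rangle$. Hence

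$$e_k(w)=2\Pr[\mathcal H\text{ has no members}]-1.\tag{9}$$

If we probe a set $T$, we can compute the subfamily $\mathcal H[T]$ of members contained in $T$. This is possible for every $k$, whether or not option $k$ was used. We must therefore estimate whether $\mathcal H$ has a member from $\mathcal H[T]$ alone.

### A. The Multiplicity of a Family

A *$p$-random set* contains each element independently with probability $p$. If $\mathcal H$ consists of $j$ disjoint sets of size $b$, a $p$-random set contains none of them with probability $(1-p^b)^j$. The next lemma shows that every family behaves as a mixture of these. We use the conventions $0^0=1$ and $s^\infty=0$ for $0\le s<1$.

**Lemma 1 (Multiplicity).** Let $\mathcal H$ be a family of subsets of a finite set, each of size at most $b$. There is a random variable $J(\mathcal H)\in\{0,1,\ldots,\infty\}$ such that, for all $p\in(0,1]$,

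$$\Pr[\text{a $p$-random set contains no member of }\mathcal H]=\mathbb E\,(1-p^b)^{J(\mathcal H)}.\tag{10}$$

Moreover, $J=0$ exactly when $\mathcal H$ has no members, and $J=\infty$ exactly when $\emptyset\in\mathcal H$.

*Proof.* See Appendix C, which also gives a procedure for sampling $J$. ∎

### B. The Estimator

Let $\mathcal L_j(u)=\sum_{i=0}^j\binom ji(-u)^i/i!$ be the Laguerre polynomials. They satisfy $|\mathcal L_j(u)|\le e^{u/2}$ for $u\ge0$ [14, (7.21.3)]. With $u_0=2\ln(2/\delta)$, define

$$g(j)=\int_0^{u_0}e^{-u}\mathcal L_j(u/\gamma)\,du,\qquad g(\infty)=0.$$

This is a smoothed inclusion–exclusion sum, in the spirit of [15], [16].

**Lemma 2 (One-Sample Estimate).** We have $|g(j)|\le R$ for all $j$. If $\mathcal H$ is as in Lemma 1 and $T$ is $q$-random, then

$$\big|\,\mathbb E\,g(J(\mathcal H[T]))-\mathbf 1\{\mathcal H\text{ has no members}\}\big|\le\delta.$$

*Proof.* The Laguerre bound gives $|g(j)|\le u_0\exp(u_0\max[0,\frac1{2\gamma}-1])=R$. If $\emptyset\in\mathcal H$, both terms in the difference vanish, so assume $\emptyset\notin\mathcal H$.

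A $p$-random subset of $T$ is $pq$-random. Applying (10) twice, with $s=1-p^b$, gives

$$\mathbb E\,s^{J(\mathcal H[T])}=\mathbb E\,(1-\gamma+\gamma s)^{J(\mathcal H)}\qquad(0\le s<1).$$

Thus $J(\mathcal H[T])$ has the distribution of $\operatorname{Bin}(J(\mathcal H),\gamma)$.

If $X\sim\operatorname{Bin}(j,\gamma)$, then $\mathbb E\binom Xi=\binom ji\gamma^i$. Hence $\mathbb E\mathcal L_X(u/\gamma)=\mathcal L_j(u)$, and

$$\mathbb Eg(X)=\int_0^{u_0}e^{-u}\mathcal L_j(u)\,du.$$

The same integral over $[0,\infty)$ equals $\sum_i\binom ji(-1)^i=\mathbf 1\{j=0\}$. The omitted part has magnitude at most $2e^{-u_0/2}=\delta$. ∎

*Remark 2:* Lemma 2 extends lossy population recovery from a conjunction to any DNF formula of width $b$. Take $\mathcal H$ to be the supports of the satisfied terms. Under any distribution, the probability that the formula holds can be estimated to within $O(\delta)$ from $O(\delta^{-\alpha(q^b)}\log^2(1/\delta))$ erased samples. This count is independent of the numbers of variables and terms. When $q^b\ge1/2$, the proof also shows that $(1-q^{-b})^{J(\mathcal H[T])}$ is an unbiased estimate, bounded by 1, of the probability that the formula fails.

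### C. The Learning Algorithm

In an *exploration slot*, the controller draws a $q$-random set $T$. If $|T|\le m$, it uses an option whose probing set contains $T$. It stores a *record* consisting of $T$, $\omega_0$, $(\omega_i)_{i\in T}$ and an independent random seed. If $|T|>m$, it uses any option and stores a void record.

The *score* of a record for $(k,w)$ is $g(J(\mathcal H[T]))$, with $\mathcal H$ as in (8). The seed supplies $\xi$ and the randomness in $J$. Void records score 0. Define

$$\hat e_k(w)=-1+\frac2W\sum_{\text{last }W\text{ records}}\text{score}.$$

- **(Initialization)** Explore in slots $0,\ldots,W-1$, with arbitrary stage-2 actions. Set $\Theta(t)=0$ for $t\le W$. Perform the remaining steps in each slot $t\ge W$.
- **(Stage-1 Decisions)** Explore with probability $\delta$, independently of everything else. Otherwise, form $w(t)$ by rounding each entry of $\Theta(t)/\|\Theta(t)\|_1$ toward zero to a multiple of $\delta/D$, with $w(t)=0$ if $\Theta(t)=0$. Choose $k(t)$ to minimize $\hat e_k(w(t))$.
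- **(Stage-2 Decisions)** Choose $I(t)$ to minimize $\langle\Theta(t),y(k(t),\omega(t),I)\rangle$. Choose $z(t)\in[-2,2]^M$ to minimize $Vf(z)-\langle Z(t),z\rangle$.
- **(Queue Updates)** Apply (2).

### D. Analysis of the Estimates

**Lemma 3 (Approximate Scheduling).** If (4) holds, then for all $t\ge W$,

$$\mathbb E\Big[e_{k(t)}(\Theta(t))-\min_ke_k(\Theta(t))\Big]\le18\delta\,\mathbb E\|\Theta(t)\|_1+12D.$$

*Proof.* Let $t_0$ be the slot of the oldest record used at time $t$. Condition on the sequence of exploration times. The $W$ records are then i.i.d. and independent of $\Theta(t_0)$, with a distribution that does not depend on those times.

By (4), (9) and Lemma 2, each $\hat e_k(w)$ has bias at most $4\delta$. The rounded vector $w$ has at most $(3D/\delta)^D$ possible values. Let $\mathcal B$ be the event that $|\hat e_k(w)-e_k(w)|>6\delta$ for some such $w$ and some $k$. Hoeffding's inequality and (3) give $\Pr[\mathcal B]\le\delta/W$.

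Outside $\mathcal B$, in a slot without exploration, the difference in the lemma is at most $14\delta\|\Theta(t)\|_1$. Estimation contributes $12\delta$ and rounding contributes $2\delta$. In all cases the difference is at most $2\|\Theta(t)\|_1$, so exploration contributes at most $2\delta\,\mathbb E\|\Theta(t)\|_1$.

On $\mathcal B$ we use the delayed-queue argument of [1]. The event $\mathcal B$ is independent of $(t_0,\Theta(t_0))$. The norm $\|\Theta\|_1$ changes by at most $3D$ per slot, and $\mathbb E[t-t_0]\le W/\delta$. Therefore

$$\begin{aligned}\mathbb E\big[\|\Theta(t)\|_1\mathbf 1_{\mathcal B}\big]&\le\frac\delta W\,\mathbb E\big[\|\Theta(t_0)\|_1+3D(t-t_0)\big]\\&\le\frac\delta W\,\mathbb E\big[\|\Theta(t)\|_1+6D(t-t_0)\big]\le\delta\,\mathbb E\|\Theta(t)\|_1+6D.\end{aligned}$$

Adding twice this bound to the other two contributions proves the lemma. ∎

*Remark 3:* A score requires a number of operations polynomial in $n$, $D$ and $|\mathcal I_k|$, together with standard random draws and one evaluation of $g$. Minimizing over $k$ can be computationally hard. It includes maximum coverage even when $F$ is known [7].

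## IV. Conclusion

When schedules have bounded width and a constant fraction of the channels can be probed, random probes estimate the max-weight functionals of all probing options together. Learning then takes polynomially many slots under arbitrary channel correlations. The worst-case exponents for backlog and convergence time are $\alpha(c^b)$ and $\alpha(c^b)+1$, with a transition at $c^b=1/2$. The exact exponent for plain systems below this transition remains open.

## Appendix A — Proof of Theorem 1

Let $\Phi(t)=\frac12\mathbb E\|\Theta(t)\|_2^2$, and write $y(t)=y(k(t),\omega(t),I(t))$. Squaring (2) gives, for $t\ge W$,

$$\Phi(t+1)-\Phi(t)\le5D+\mathbb E\big[\langle\Theta(t),y(t)\rangle-\langle Z(t),z(t)\rangle+\delta\|\Theta(t)\|_1\big].$$

Since $\omega(t)$ is independent of $(\Theta(t),k(t))$, we have $\mathbb E\langle\Theta(t),y(t)\rangle=\mathbb E\,e_{k(t)}(\Theta(t))$. Define

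$$\Psi(\Theta)=\min_ke_k(\Theta)+\min_{z\in[-2,2]^M}[Vf(z)-\langle Z,z\rangle].$$

Lemma 3 and the identity $19\delta=\epsilon\sigma/2$ yield

$$\Phi(t+1)-\Phi(t)+V\mathbb Ef(z(t))\le17D+\frac{\epsilon\sigma}2\mathbb E\|\Theta(t)\|_1+\mathbb E\Psi(\Theta(t)).\tag{11}$$

Every stationary policy satisfies $\min_ke_k(\Theta)\le\langle\Theta,\mathbb Ey\rangle$. Also $|f(z)-f^*|\le3$ on $[-2,2]^M$. Compare first with feasible stationary policies, taking $z=\mathbb Ex$. Then compare with the policy of Assumption 1, taking $z=\mathbb Ex+\sigma\operatorname{sign}(Z)$. This gives

$$\Psi(\Theta)\le Vf^*,\qquad\Psi(\Theta)\le V(f^*+3)-\sigma\|\Theta\|_1.\tag{12}$$

*Backlog.* Substituting the second bound of (12) into (11) gives

$$\Phi(t+1)-\Phi(t)\le\frac{23D}\epsilon-\frac\sigma2\,\mathbb E\|\Theta(t)\|_1.$$

Summing from $W$, and recalling that $\Theta=0$ until then, we obtain

$$\frac1t\sum_{\tau<t}\mathbb E\|\Theta(\tau)\|_1\le\frac{46D}{\epsilon\sigma},\qquad\frac{\mathbb E\|\Theta(t)\|_2}t\le\sqrt{\frac{46D}{\epsilon t}}.\tag{13}$$

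For $t\le W$ we have $Q_l(t)\le W$. For $t\ge W$, induction using (2) gives

$$Q_l(t)\le\tilde Q_l(t)+\max[W-\delta(t-W),0].$$

Together with (13), this proves (5).

*Constraints.* From (2), $h_j(\overline x(t))\le(W+\mathbb EU_j(t))/t$. By (13), the right side tends to zero. It is at most $2\epsilon$ in the range of $t$ stated for (6).

*Cost.* Average the two bounds of (12) with weights $1-\epsilon$ and $\epsilon$. Then (11) becomes

$$\Phi(t+1)-\Phi(t)+V\mathbb Ef(z(t))\le V(f^*+20\epsilon).$$

Set $z(\tau)=x(\tau)$ for $\tau<W$, so that $f(z(\tau))\le f^*+2$ in those slots. Define $\overline z(t)$ in the same way as $\overline x(t)$. Summation and Jensen's inequality give

$$f(\overline z(t))\le f^*+20\epsilon+2W/t.$$

Finally, $\overline x(t)-\overline z(t)=\mathbb EZ(t)/t$. In the stated range this has norm at most $\epsilon$ by (13), and $W/t\le\epsilon$. The Lipschitz property of $f$ gives (6). ∎

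## Appendix B — Proof of Theorem 2

Each construction has *narrow* options, which can give service, and *wide* options, which cannot. Every option has an idle action. There is a reference distribution $F_0$ and a finite family of distributions $F_v$.

The *loss* of option $k$ under $F_v$ is $\ell_v(k)=1-\mathbb E_v\max_I\mu$. Let $\chi^2_v(k)$ be the chi-square divergence of the observation from option $k$ under $F_v$, relative to that under $F_0$. Certain options will be declared *close* to $v$.

**Lemma 4 (Hidden Option).** Let $a>0$, $\Delta\le1/2$ and $\Delta^a\le1/32$. Suppose that:

1. $\min_k\ell_v(k)=\ell^*\le1/2$ for every $v$.
2. Each option is close to at most a fraction $\Delta^{a+1}$ of the indices $v$.
3. A narrow option not close to $v$ has $\ell_v(k)\ge\ell^*+\Delta$ and $\chi_v^2(k)\le\Delta^{a+1}$.
4. A wide option not close to $v$ has $\chi_v^2(k)\le\Delta^a$.

Let $t_1=\lfloor\Delta^{-a-1}/32\rfloor$. Then for every policy there is a $v$ such that

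$$\sum_{\tau<t}\mathbb E_v[1-\mu(\tau)-\ell^*]\ge\Delta t/2\qquad\text{for all }t\le t_1.\tag{14}$$

*Proof.* Let $n_1=\lceil2\Delta t_1\rceil$. For a given $v$, stop the history at the first of three events:

- $t_1$ slots have been completed;
- $n_1$ wide options have been used;
- an option close to $v$ is selected. In this case, stop before its outcome is seen.

Let $\mathcal E_v$ be the event that we stop for the third reason. By condition 2, the average of $\Pr_0[\mathcal E_v]$ over $v$ is at most $t_1\Delta^{a+1}\le1/32$. Fix a $v$ that meets this bound.

Relative entropy is at most chi-square divergence. By the chain rule, the relative entropy of the stopped history under $F_v$, relative to $F_0$, is at most

$$n_1\Delta^a+t_1\Delta^{a+1}\le3t_1\Delta^{a+1}+\Delta^a\le1/8.$$

Pinsker's inequality gives $\Pr_v[\mathcal E_v]\le1/32+1/4<1/2$.

Now fix $t\le t_1$. Outside $\mathcal E_v$, either no close option is used before $t$, or at least $n_1$ wide options are used before $t$. A wide option has excess loss at least $1/2$. In both cases, therefore, $\sum_{\tau<t}[\ell_v(k(\tau))-\ell^*]\ge\Delta t$. This sum is always nonnegative, and $\mathbb E_v[1-\mu(\tau)]\ge\mathbb E_v\ell_v(k(\tau))$. This proves (14). ∎

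In part (b) of the theorem $f^*=\ell^*$, so (14) gives cost gap at least $\Delta/2$ up to time $t_1$. In part (a), use the arrival rate $1-\ell^*-\Delta/4$. The slack is then $\Delta/4$, and (14) gives $\mathbb E_vQ(t)\ge\Delta t/4$ for $t\le t_1$. Hence $\overline Q(t_1)\ge\Delta(t_1-1)/8$.

It thus suffices to verify Lemma 4 with $a$ equal to the claimed exponent minus $\nu/2$. Throughout, $\Delta_0$ is taken small enough and $n_0$ large enough for the constants chosen.

To *share* a bit among $b$ positions, write it as the XOR of $b$ bits chosen uniformly subject to that constraint. Any proper subset of these shares consists of fair bits that are independent of the shared bit.

### 1) Exponent 2 for a plain system

Let $d=\lceil(\nu/8)\log_2(1/\Delta)\rceil$ and $\eta=2^d\Delta\le2\Delta^{1-\nu/8}\le1$. Channels are ON/OFF. A set of at most $d$ channels is narrow and gives unit service through any probed ON channel. Larger sets are wide. This system has width 1, and hence width $b$.

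Under $F_0$, the channels are independent fair bits. For a $d$-set $v$, let $F_v$ have density $1-\eta(-1)^{\sum_{i\in v}\omega_i}$ relative to $F_0$. This is the parity construction of [7].

Declare only the option $v$ to be close to $v$. Its loss is $\ell^*=2^{-d}-\Delta$. Every other narrow option sees independent fair bits, so it has divergence zero and loss at least $2^{-d}$. A wide option has divergence at most $\eta^2\le\Delta^{2-\nu/2}$. Since $d\le\sqrt n$, we have $1/\binom nd\le n^{-d/2}\le\Delta^3$. Lemma 4 applies with $a=2-\nu/2$.

This proves the whole theorem when $c^b\ge1/2$. From now on assume $c^b<1/2$.

### 2) Exponent $\min\{4-4c^b,3\}$ for a plain system

Fix a small $\rho>0$ and set

$$d=\lfloor\rho n\rfloor,\qquad d_b=\binom db,\qquad\lambda=\ln\frac1{4\Delta},\qquad p=\frac\lambda{d_b}.$$

Each $b$-set $B$ has a bit $X_B$, shared among its channels. A set $S$ with $|S|\le d$ is narrow, and it can obtain service $X_B$ for any $B\subseteq S$. Under $F_0$, the bits are i.i.d. Bernoulli$(p)$. For a $d$-set $v$, let $F_v$ be $F_0$ conditioned on $\sum_{B\subseteq v}X_B$ being odd. Option $v$ then has loss $\ell^*=0$.

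Declare $S$ close to $v$ if $|S\cap v|/d>|S|/n+\rho$. By Hoeffding's inequality for sampling without replacement, this holds for a fraction at most $e^{-2\rho^2d}$ of the sets $v$. Since $\Delta\ge\exp(-n^{1/3})$, condition 2 follows.

A probe of $S$ reveals a fraction $\phi=\binom{|S\cap v|}b/d_b\le(|S\cap v|/d)^b$ of the bits inside $v$. If $X$ is their sum, the likelihood ratio of the observation is

$$\frac{1-(-1)^X(1-2p)^{(1-\phi)d_b}}{1-(1-2p)^{d_b}}.\tag{15}$$

Because $(1-2p)^{d_b}\le(4\Delta)^2$, the variance of (15) under $F_0$ is at most $4(4\Delta)^{4(1-\phi)}$. An option not close to $v$ has $\phi\le(c+\rho)^b$ if it is wide and $\phi\le2\rho$ if it is narrow. For small $\rho$, both divergence conditions hold with $a=\min\{4-4c^b,3\}-\nu/2$.

For a narrow option not close to $v$, the ratio (15) at $X=0$ is at least $1/2$. Its loss is therefore at least $(1-p)^{d_b}/2\ge e^{-\lambda}/4=\Delta$, where we used $\lambda^2/d_b\to0$. Lemma 4 applies.

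### 3) Exponent $2c^{-b}-2$

Let $a=2c^{-b}-2-\nu/2$. Choose $0<\rho<\min[c,1/2]$ so small that

$$\frac2{c^b+\rho}-2>a,\qquad\frac1\rho-2>a+1.\tag{16}$$

Let $d=\lfloor\rho n/b\rfloor$. The wide options are the $m$-sets. The narrow options are all arrays $v\in[n]^{d\times b}$, and each probes the channels listed in it. Thus $\log K=O(n\log n)$.

Independently for each array, generate a random number of tokens and place them independently and uniformly in its $d$ rows. Give a row the bit 1 if it receives a token, and 0 otherwise. Share this bit among the row's $b$ positions, and store each share in the channel listed at that position. Under option $v$, an action selects a row of $v$ and obtains its bit as service. The system has width $b$, and the loss of $v$ is the probability that $v$ has no tokens.

Under $F_0$, every token count has the geometric distribution $\pi_j=(1-r)r^j$, where $r\in[1/2,1)$ is fixed below. Define $\lambda>0$ by $\Delta=\frac{1-r}3e^{-\lambda}$, and let

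$$G(s)=\sum_{j\ge0}G_js^j=\frac{1-r}3\,(1-s)\exp\!\left(-\lambda\,\frac{1+rs}{1-rs}\right).$$

On $|s|<1/r$ we have $|1-s|\le3$, and the exponential has modulus at most 1. Hence $|G|\le1-r$ there, and Cauchy's estimate gives $|G_j|\le\pi_j$. Also $G(1)=0$ and $G_0=\Delta$. So $(\pi_j-G_j)_j$ is a probability distribution.

Under $F_v$, use this distribution for array $v$ and leave all other arrays unchanged. Option $v$ has loss $\ell^*=1-r-\Delta$. Every other narrow option has loss $1-r$.

Declare an option with probing set $S$ close to $v$ if more than a fraction $(|S|/n)^b+\rho$ of the rows of $v$ lie inside $S$. Option $v$ is itself close to $v$. The rows of a uniformly random array are independent, so each option is close to a fraction at most $e^{-2\rho^2d}\le\Delta^{a+1}$ of the arrays.

It remains to bound the divergences. An option not close to $v$ covers at most a fraction $\phi$ of its rows, where $\phi=c^b+\rho$ for wide options and $\phi=2\rho$ for narrow ones. Its observation can be simulated from the number of tokens of $v$ in covered rows, by the same rule under $F_0$ and $F_v$. That number can in turn be simulated from a binomial thinning of the token count at rate $\phi$. By data processing, it suffices to compare these thinned counts.

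Thinning turns $\pi$ into the geometric distribution with ratio $r'=r\phi/(1-r+r\phi)$. It turns $G(s)$ into $G(1-\phi+\phi s)$, which is analytic for $|s|<1/r'$. By Parseval's identity, the chi-square divergence of the thinned counts equals

$$\frac1{1-r'}\cdot\frac1{2\pi}\int_0^{2\pi}\left|G\!\left(1-\phi+\frac{\phi e^{i\vartheta}}{\sqrt{r'}}\right)\right|^2d\vartheta.\tag{17}$$

The point $\zeta=r(1-\phi+\phi e^{i\vartheta}/\sqrt{r'})$ traces a circle inside the unit disk. This circle is symmetric about the real axis, and its leftmost point is $\zeta_0=r(1-\phi-\phi/\sqrt{r'})$. The map $\zeta\mapsto(1+\zeta)/(1-\zeta)$ sends it to another circle symmetric about the real axis. Since the map is increasing on $(-1,1)$, the real part of the image is smallest at $\zeta_0$. Thus (17) is at most

$$C(r,\phi)\,\Delta^{2(1+\zeta_0)/(1-\zeta_0)}.$$

As $r\to1$, we have $\zeta_0\to1-2\phi$, and this exponent tends to $2/\phi-2$. By (16), we can fix $r$ so that the exponent exceeds $a$ for wide options and $a+1$ for narrow options. Taking $\Delta_0$ small absorbs the constants. Lemma 4 applies, which completes the proof. ∎

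## Appendix C — Proof of Lemma 1

Order the members of $\mathcal H$. Give the elements independent uniform labels $\xi_i\in[0,1]$, and define

$$p^*(\mathcal H)=\min_{B\in\mathcal H}\max_{i\in B}\xi_i.$$

This is $\infty$ if $\mathcal H$ has no members and $0$ if $\emptyset\in\mathcal H$. The left side of (10) equals $\Pr[p^*>p]$.

By induction on the size of the ground set, we construct $J$ from the labels and independent extra randomness so that

$$\Pr[J=j,\ p^*>p]=\Pr[J=j]\,(1-p^b)^j\tag{18}$$

for every finite $j$ and every $p\in[0,1]$. Summing (18) over $j$ gives (10).

If $\mathcal H$ has no members, set $J=0$. If $\emptyset\in\mathcal H$, set $J=\infty$. Both choices satisfy (18), and they cover the empty ground set.

Otherwise, let $i$ be the element with $\xi_i=p^*$, which is almost surely unique. Let $B$ be the first member whose largest label is $p^*$. (Charging an outcome to its first satisfied term is a device from DNF counting [17].) On the elements outside $B$, define

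$$\mathcal H_{i,B}=\{B'\setminus B:\ B'\in\mathcal H,\text{ and either }i\notin B'\text{ or }B'\text{ precedes }B\}.$$

Its members have size at most $b$. Let $J'$ be the variable constructed for $\mathcal H_{i,B}$ *using the same labels* outside $B$.

Put $u=(p^*)^b$ and $\theta=1-|B|/b\in[0,1)$. Using fresh randomness, draw a negative binomial variable $Y$ with

$$\Pr[Y=s]=\frac{\theta(\theta+1)\cdots(\theta+s-1)}{s!}\,u^\theta(1-u)^s,\qquad s=0,1,\ldots$$

In particular, $Y=0$ when $|B|=b$. Set

$$J=1+J'+Y.$$

To verify (18), fix a pair $i\in B\in\mathcal H$ and condition on $\xi_i=p$. Up to ties of probability zero, this pair is selected exactly when both of the following hold:

- all other labels in $B$ are below $p$;
- $p^*(\mathcal H_{i,B})>p$.

Indeed, members containing $i$ cannot have largest label below $p$. Given the first condition, the second says that every member avoiding $i$, and every member preceding $B$, has largest label above $p$. The second condition also forces $\emptyset\notin\mathcal H_{i,B}$, so $J$ is finite.

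The two conditions involve disjoint sets of labels. By the induction hypothesis, the probability that the pair is selected with $p^*\in dp$ and $J'=j'$ is

$$p^{|B|-1}\Pr[J(\mathcal H_{i,B})=j']\,(1-p^b)^{j'}\,dp=\frac1b\,u^{-\theta}\,\Pr[J(\mathcal H_{i,B})=j']\,(1-u)^{j'}\,du.$$

Multiplying by $\Pr[Y=s]$ cancels $u^{-\theta}$ and leaves a constant multiple of $(1-u)^{j'+s}\,du$. Summing over all pairs $(i,B)$ and over $j'+s=j-1$ gives, for $j\ge1$,

$$\Pr[J=j,\ (p^*)^b\in du]=C_j(1-u)^{j-1}\,du,$$

where $C_j$ does not depend on $u$. Integrating over $u>p^b$ yields $(C_j/j)(1-p^b)^j$. Setting $p=0$ identifies $C_j/j$ with $\Pr[J=j]$. This proves (18).

Each recursive call removes at least one element, so sampling $J$ takes at most $n$ rounds, each a scan of the current family. ∎

## References

[1] M. J. Neely, "Max weight learning algorithms with application to scheduling in unknown environments," arXiv:0902.0630, 2009.

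[2] A. Gopalan, C. Caramanis and S. Shakkottai, "On wireless scheduling with partial channel-state information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu, "Combinatorial multi-armed bandit with general reward functions," *NIPS*, 2016.

[4] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," *NIPS*, 2008.

[5] D. Freund, T. Lykouris and W. Weng, "The transient cost of learning in queueing systems," arXiv:2308.07817.

[6] Z. Yang, R. Srikant and L. Ying, "Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB," arXiv:2209.01126.

[7] M. Simchowitz, K. Jamieson and B. Recht, "Best-of-K bandits," *COLT*, 2016, arXiv:1603.02752.

[8] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff, "Restriction access," *ITCS*, 2012.

[9] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," *FOCS*, 2013, arXiv:1302.1515.

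[10] Y. Polyanskiy, A. T. Suresh and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017, arXiv:1702.05574.

[11] A. De, R. O'Donnell and R. A. Servedio, "Sharp bounds for population recovery," *Theory of Computing*, vol. 16, 2020.

[12] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[15] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, vol. 43, 1956.

[16] A. Orlitsky, A. T. Suresh and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

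[17] R. M. Karp, M. Luby and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, 1989.
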